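# Breaking the Subsampling Barrier: Provably Robust Learning of Linear Classifiers under Poisoning and Backdoor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an attacker may rewrite an $\eta$ fraction of a training set, and we want to learn a linear classifier in $\mathbb R^d$ to error $\varepsilon$, with no assumption on the data distribution. The classical method of Kearns and Li draws subsamples until one is clean. It takes time $\exp(\tilde O(\eta d/\varepsilon))$. We reduce this exponent to essentially its square root. For every fixed $\gamma>0$ and all $\eta\le\varepsilon d^{-\gamma}$, we learn in time $\mathrm{poly}(1/\varepsilon)\cdot\exp\big(O(d^{\gamma}(1+\sqrt{\eta d/\varepsilon}))\big)$. The inputs and weights are arbitrary real vectors, and the bound involves neither a margin nor a bit length. In particular, time $2^{O(\sqrt d)}$ suffices to come within any fixed factor $d^{\gamma}$ of the noise rate, where subsampling gives a factor of about $\sqrt d$. Combined with Gaussian smoothing, this yields a backdoor defense whose certified trigger radius does not shrink with the number of poisoned instances. The main tool uses Gaussian noise to locate the heavy tails of an unknown linear function.

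## 1. Introduction

A backdoor attacker alters part of a training set so that a small trigger later changes the model's predictions. RAB [1] gave a certified defense by training on Gaussian perturbations of the data. Its certified radius decays as $1/\sqrt r$ with $r$ poisoned instances, and it does not cover flipped labels. Defenses based on partitions or bagging [4, 5] allow arbitrary poison, but they then need most subsamples to be clean. A linear classifier needs about $d/\varepsilon$ examples, so these defenses stop near $\eta=\varepsilon/d$.

If the attacker knows the test input before poisoning, this limit is unavoidable [6]. A backdoor attacker usually commits to the poison before the test inputs are drawn. Exhaustive search then tolerates $\eta$ of order $\varepsilon$, and the only obstacle is computation. Write $\Lambda=\eta d/\varepsilon$. A subsample is clean with probability roughly $e^{-\Lambda}$, so repeated subsampling takes time $\exp(\tilde O(\Lambda))$ [2]. *Can a defense do substantially better on every distribution?*

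We show that it can. Our **first contribution** is a general framework. For any distribution and any unknown linear function, a noisy look at a point and a short guess suffice to flag the points on which the function is unusually large. Our **second contribution** builds on it a learner with exponent $d^{\gamma}(1+\sqrt\Lambda)$. For example, with constant $\varepsilon$ and $\eta=d^{-0.01}$, the exponent falls from about $d^{0.99}$ to $O(\sqrt d)$. Our **third contribution** is the resulting backdoor guarantee.

**Summary of Technical Contributions.**

- We prove a distribution-free theorem for locating heavy tails (Theorem 1).
- We give a robust learner for arbitrary real halfspaces (Theorem 2) and a certified backdoor defense (Corollary 1).
- We show that either the poison rate can be lowered cheaply, or the poison matters in only about $\sqrt\Lambda$ directions, which can be found (Theorem 3).
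- We handle those directions at a cost that does not depend on the numerical range of the data (Theorem 4).

**Outline.** Section 2 gives background and Section 3 the threat model. Section 4 presents the framework, Section 5 the main results, and Section 6 the learner. Sections 7–9 cover related work, limitations and conclusions. Complete proofs are in the appendices.

## 2. Background

### 2.1 Backdoor attacks

We treat the training-time part of a backdoor attack as nasty noise [7]. The attacker sees the clean sample and replaces instances of its choice by arbitrary labeled points. This covers every trigger pattern and every label change.

### 2.2 Randomized smoothing

For $f:\mathbb R^d\to\{\pm1\}$, let $g(x)$ be the more likely value of $f(x+Z)$, where $Z\sim\mathcal N(0,\sigma^2I)$. If $\mathbb P[f(x+Z)\ne y]<\Phi(-R/\sigma)$, then $g(x+\Omega)=y$ for all $|\Omega|\le R$ [3]. Here $\Phi$ is the standard normal distribution function.

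### 2.3 Tools

**Forster transform** ([9]; see [10, Theorem 8]). Given a finite multiset of nonzero vectors in $\mathbb R^d$, a randomized algorithm finds, with polynomially many operations, a subspace $V\neq0$ and an invertible map $A$ on $V$ with two properties. First, $V$ contains at least a $\dim(V)/d$ fraction of the vectors. Second, on those vectors, the second moment matrix of $Ax/|Ax|$ has all its eigenvalues in $[\frac12,\frac32]/\dim V$.

**Smooth boosting** [11]. Suppose that for every distribution on $n$ labeled points with weights at most $1/(\kappa n)$, we can find a $[-1,1]$-valued $h$ with $\mathbb E[yh(x)]\ge\beta$. Then $O(1/(\kappa\beta^2))$ rounds give a majority vote with empirical error at most $\kappa$.

We also use the matrix Chernoff and Hoeffding inequalities [12].

## 3. Threat Model and Method Overview

### 3.1 Notation

Fix $\gamma\in(0,1/2)$ and let $d$ be sufficiently large in terms of $\gamma$. Put
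$$M=d^{\gamma/15},\qquad \ell=\lceil\log^2d\rceil .$$
We write $a\lesssim b$, or $a=\tilde O(b)$, for $a\le b(\log d)^{O(1)}$. Constants may depend on $\gamma$. *Negligible* means $d^{-\omega(1)}$, uniformly over instances.

We identify a subspace with its orthogonal projection. For $H\succeq0$ we write $H(v)=v^\top Hv$ and $|v|_H=\sqrt{H(v)}$. The trace norm is $\|\cdot\|_1$. Time counts operations on real numbers, including exponentials, eigendecompositions and Gaussian sampling.

### 3.2 Threat Model and the Goal of Defense

Let $\mathcal D$ be any distribution on $\mathbb R^d\times\{\pm1\}$ on which some halfspace has error $\mathrm{opt}$. The attacker sees an i.i.d. sample from $\mathcal D$ and replaces at most an $\eta_0$ fraction of it. The defender knows a bound $\eta\ge\eta_0+\mathrm{opt}$.

The defender wants a classifier with small error on $\mathcal D$. For backdoor defense, the error must stay small when the attacker adds a bounded trigger to each test input. That trigger may depend on the input and on the trained model.

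### 3.3 Method Overview

Our procedures make random guesses, and we analyze them by means of an **advisor**. The advisor knows the unknown objects, sees the past of the execution and has private coins. It may replace the law of a guess by another law of relative density at most $e^c$, at *cost* $c$. Costs add along an execution. Multiplying the densities gives, for every event $E$,
$$\mathbb P_{\rm real}[E]\ \ge\ e^{-c}\,\mathbb P_{\rm advised}[E\text{ and total cost}\le c].\tag{1}$$
The advisor exists only in the analysis. The algorithm repeats the procedure and checks its output on the sample.

The learner repeatedly passes to subsets with a lower poison rate. When this stops being possible, it finds a small subspace outside which the poison has little variance. A filter then determines the target halfspace well enough for a low-degree polynomial test to predict labels slightly better than chance. Boosting completes the learner.

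## 4. A General Framework for Locating Heavy Tails

### 4.1 Preliminaries

An *observation of $x$ with precision $\tau$* is $\tau x+\sqrt\tau Z$, with $Z$ standard Gaussian. We use two standard facts.

- Independent observations can be simulated from one observation whose precision is at least the sum of theirs.
- If $z=z(x)$ is affine and $L$-Lipschitz, then from an observation of precision $\tau$ one can simulate the path $tz+W_t$, $0\le t\le\tau/L^2$, where $W$ is a Brownian motion.

For $X,Y\succeq0$ let $D(X\|Y)=\operatorname{tr}(X\log X-X\log Y-X+Y)$. Then
$$D(X\|Y)\ \ge\ \|\sqrt X-\sqrt Y\|_F^2\ \ge\ \frac{\|X-Y\|_1^2}{2\operatorname{tr}(X+Y)}.\tag{2}$$
The first inequality follows from the scalar case by expanding in the two eigenbases. The second is Cauchy–Schwarz.

### 4.2 The trimming theorem

**Theorem 1.** *Let $\nu$ be a known, finitely supported distribution on the ball of radius $d$ in $\mathbb R^d$, and let $0<\tau\le1$. There is a polynomial-time procedure* Trim *that takes a fixed number $\tilde O(M^8)$ of observations of precision $\tau$ of a hidden point $x\sim\nu$ and outputs a set $F$. For every $H\succeq0$ with $\operatorname{tr}H\le1$, there is an advisor of cost $\tilde O(M^2/\tau)$ under which*
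$$\mathbb P[x\in F]\lesssim M^4\big(\mathbb E|x|_H^2+d^{-10}\big),\qquad \mathbb P[x\notin F,\ |x|_H>1]\ \text{ is negligible}.$$
*The advisor neither sees $x$ nor alters the observations.*

Thus $F$ covers the tail, and its mass exceeds Markov's bound only by a factor $\tilde O(M^4)$. The procedure never sees $H$, whose description may be far longer than the advice.

*Proof (sketch).* The advisor pushes a simulated observation in the unknown direction. One possibility is that the resulting posterior reveals a small subspace correlated with that direction. The other is that the tail is explained by a much shorter vector. Either outcome makes the problem smaller by a factor $M$. See Appendix A.

## 5. Provable Robustness Against Poisoning and Backdoors

### 5.1 Poisoning

**Theorem 2 (Main theorem).** *Fix $\gamma\in(0,1/2)$ and let $d\ge d_0(\gamma)$. In the model of Section 3.2, suppose $\eta\le\varepsilon d^{-\gamma}$. There is a learner that, with probability at least $1-\alpha$, outputs a classifier with error at most $\varepsilon$ on $\mathcal D$. Its sample size and running time are*
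$$\mathrm{poly}\big(1/\varepsilon,\log(1/\alpha)\big)\cdot\exp\Big(O\big(d^{\gamma}(1+\sqrt{\eta d/\varepsilon}\,)\big)\Big).$$

The proof is in Appendix D.

### 5.2 Gaussian smoothing

Let $\mathcal D_\sigma$ be $\mathcal D$ with $\mathcal N(0,\sigma^2I)$ added to the features. Let $\mathrm{opt}_\sigma$ be the error of some halfspace on $\mathcal D_\sigma$.

**Corollary 1.** *Suppose $\eta_0+\mathrm{opt}_\sigma\le\eta\le\varepsilon d^{-\gamma}$. Add Gaussian noise to the poisoned training features, run the learner of Theorem 2, and let $g$ be the smoothed version of its output. With probability at least $1-\alpha$, for every $R>0$,*
$$\mathbb P_{(x,y)\sim\mathcal D}\big[\exists\,|\Omega|\le R:\ g(x+\Omega)\ne y\big]\le\frac{\varepsilon}{\Phi(-R/\sigma)}.$$

*Proof.* The noisy training set is a poisoned sample from $\mathcal D_\sigma$, so the output $f$ has error at most $\varepsilon$ on $\mathcal D_\sigma$. By Markov's inequality, $\mathbb P_Z[f(x+Z)\ne y]\ge\Phi(-R/\sigma)$ for at most the stated fraction of examples. Section 2.2 certifies all the others. ∎

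The poisoned instances may carry triggers of any size and any labels.

## 6. Instantiating the Framework for Linear Classifiers

Fix $\rho\in[1/d,M^{-14}]$ and put $k=\lceil\sqrt{\rho d}\,\rceil$. A finitely supported distribution $\mu$ in dimension at most $d$ is *normalized* if all its points have the same squared norm, at most $d$, and $I/3\preceq\mathbb E\,xx^\top\preceq I$. A rescaled Forster transform produces such distributions.

### 6.1 Lowering the poison rate

**Theorem 3.** *There are procedures* Cut *and* Locate*, running in time $\mathrm{poly}(|\operatorname{supp}\mu|)\,e^{O(kM^6)}$, with the following property. For every normalized $\mu$ and every unknown set $N$ with $\mu(N)\le\rho$, at least one of these statements holds.*

*(a) For some $K\ge\log d$, with probability $d^{-O(1)}$,* Cut *returns an intersection $S$ of $\mathrm{poly}(d)$ quadratic constraints with*
$$\mu(S)\ge e^{-K},\qquad \mu(N\mid S)\le\mu(N)-\frac{Kk}{4dM^{13}}.$$

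*(b) With probability $e^{-O(kM^6)}$,* Locate *returns a subspace $G$ of codimension at most $k$ with $\mathbb E[1_N(v\cdot x)^2]\lesssim|v|^2/M$ for all $v\in G$.*

*Proof (sketch).* Theorem 1 lets us repeatedly halve the dimension of the subspace in which $N$ has large variance. If a step is obstructed, then a Gaussian observation or a tree of quadratic tests separates part of $N$ from the other points. See Appendix B.

### 6.2 Filtering the remaining directions

**Theorem 4.** *Let $x_1,\dots,x_n$ satisfy $|x_i|^2\le d$, where $n\le d^{10}$, and let $\mathbb E$ denote their average. Let $G$ be a known subspace of codimension at most $k$ on which $\mathbb E(v\cdot x)^2\ge|v|^2/4$. Let $O$ be an unknown set of indices with $\mathbb E1_O\le M^{-1/2}$ and $\mathbb E[1_O(v\cdot x)^2]\le M^{-1/2}|v|^2$ on $G$. With advice of cost $\tilde O(kM)$, a polynomial-time procedure outputs $A\succeq0$ such that*
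$$A(v)\ge|v|^2/8\ \text{ on }G,\qquad A\preceq3\,\mathbb E[1_{O^c}\,xx^\top].$$

The last inequality is multiplicative in every direction, however small the right side is. This is what removes the dependence on margin and bit length. The proof is in Appendix C.

### 6.3 The weak learner

**Theorem 5.** *Let $\mu$ be uniform on a finite labeled multiset. Suppose some $w$ has $w\cdot x\ne0$ on all its points and $\mathbb P_\mu[y\ne\operatorname{sign}(w\cdot x)]\le3\rho/4$. In time $\mathrm{poly}(\text{size of the multiset})\,e^{O(kM^{14})}$, with probability at least $1/2$, one can find $h=\pm1_S$ with $\mathbb E_\mu[yh(x)]\ge e^{-kM^{14}}$. The set $S$ belongs to a fixed class of VC dimension $\mathrm{poly}(d)$.*

The proof is in Appendix D.

## 7. Related Work

**Certified defenses.** RAB [1], partition aggregation [4] and the $f$-divergence framework of Rose and Oprea [5] certify individual predictions of arbitrary models against changes to the training set. Our guarantee is an average over test inputs and concerns data that a halfspace fits well. In exchange, it holds far beyond the limit of [6].

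**Robust learning of halfspaces.** The distribution-free benchmark is the reduction of Kearns and Li [2]. Much faster algorithms exist for Gaussian or log-concave data [18], and with margin $\Gamma$ one can learn in time $\exp(\tilde O(1/\Gamma))$ [17]. Polynomial-time agnostic learning is hard under standard assumptions [19]. A recent preprint [20] obtains subexponential agnostic learners by a different method, based on integer differences. To our knowledge, no earlier distribution-free learner for real halfspaces reaches the exponent of Theorem 2.

The closest work in technique is that of Alman, Patel and Servedio [10]. They learn functions of a constant number of halfspaces, without noise, in time $2^{\tilde O(\sqrt d)}$. We take from them the combination of Forster transforms, a guessed Gaussian vector correlated with the target, and boosting.

**Other sources of ideas.**

- The posterior process in Appendix A is Eldan's stochastic localization [8]. Related reweightings appear in [14].
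- Matrix entropy as a potential for conditioning follows information-theoretic de Finetti arguments [15].
- Lowering the density of bad points at a fixed exchange rate comes from work on low-rank matrices [16], where Lovett's conjecture features the same square root.
- The filter combines spectral outlier removal [18] with matrix exponential scores and online pricing [21].
- The final polynomial approximation of a sigmoid is as in [17].

## 8. Limitations

The theorem requires $\eta\le\varepsilon d^{-\gamma}$. It does not cover a poison rate that stays constant as $d$ grows, and it does not reach error $\mathrm{opt}+\varepsilon$. The learner is improper, its sample size is as large as its running time, and time is counted in real-number operations. The constants are impractical, and we report no experiments. We do not claim that the square root is optimal.

## 9. Discussion and Conclusion

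Waiting for a clean subsample is not the best general way to learn a linear classifier from poisoned data. For every distribution, the exponent can be reduced to essentially its square root. The main open questions are whether the same exponent is possible at constant poison rates, and whether any smaller exponent is possible.

## Appendix A. Proof of Theorem 1

### A.1 A tilting lemma

Let $z\sim\nu$ have finite support. Let $g_t=tz+W_t$ for $0\le t\le\tau\le1$, with filtration $\mathcal F_t$. Put
$$\nu_{\theta,t}(z)\propto\nu(z)\,e^{\theta\cdot z-t|z|^2/2},$$
so that $\nu_{g_t,t}$ is the law of $z$ given $\mathcal F_t$. Let $\Sigma(\theta,t)$ be the second moment matrix of $\nu_{\theta,t}$. Given $m>0$, let $V(\theta,t)$ be the span of its eigenvectors with eigenvalue above $5m$.

**Lemma A.1.** *Suppose $m\le M^{-4}$, $\ |z|^2\le D/M^4$, $\ \mathbb Ezz^\top\preceq mI$, and*
$$\mathbb E\big\|\mathbb E[zz^\top|\mathcal F_t]-\mathbb Ezz^\top\big\|_1\le Dm/M^4\quad\text{for all }t\le\tau.$$
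*Then every $v$ with $|v|^2\le2$ satisfies at least one of the following.*

*(i) For uniform $t\in[0,\tau]$, with probability $\exp(-\tilde O(M/\tau))$, the space $V=V(g_t,t)$ has $\dim V\le D/(4M^2)$ and $|Vv|^2\ge1/(2M)$.*

*(ii) There are $\mathcal F_\tau$-measurable $e,b$ with $|e|^2\le2$ and $\mathbb E|e|^2\le1/M$ such that $\zeta=e\cdot z+b$ has $\mathbb E\min(\zeta^2,1)\lesssim m$, and $\mathbb P[v\cdot z>\zeta+1/10]$ is negligible.*

*Proof.* Let $h$ be $0$ on $[0,5m]$, $1$ on $[6m,\infty)$, and linear in between. Define $\theta_t=g_t+s_t$ by
$$s_0=0,\qquad \dot s_t=u_t:=\frac\ell\tau\big(I-h(\Sigma(\theta_t,t))\big)v .$$
For each path this is a Lipschitz differential equation, so it has a unique adapted solution. Let $\bar z_t$ be the mean of $\nu_{\theta_t,t}$ and put
$$L_t=\int_0^tu_r\cdot(z-\bar z_r)\,dr .$$

Now $L_t$ equals $s_t\cdot z$ plus an $\mathcal F_t$-measurable term. Reweighting by $e^{L_t}$ therefore changes the conditional law of $z$ to $\nu_{\theta_t,t}$. Differentiating shows that $\mathbb Ee^{L_t}=1$. Also,
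$$\mathbb E\Big(\frac{d}{dt}e^{L_t/2}\Big)^2\le\frac14\,\mathbb E\big[e^{L_t}\,u_t^\top\Sigma(\theta_t,t)u_t\big]\le\frac{3m\ell^2}{\tau^2}.$$
By Minkowski's inequality,
$$\mathbb E(e^{L_t/2}-1)^2\le3m\ell^2.\tag{3}$$

Let $Z_t=\mathbb E[e^{L_t}|\mathcal F_t]$. Since $\mathbb E[(e^{L_t/2}-1)^2|\mathcal F_t]\ge(1-\sqrt{Z_t})^2$, inequality (3) gives $\mathbb P[Z_t<1/2]\lesssim m$. When $Z_t\ge1/2$,
$$\Sigma(\theta_t,t)\preceq4\,\mathbb E[zz^\top|\mathcal F_t]+4\,\mathbb E[(e^{L_t/2}-1)^2zz^\top|\mathcal F_t]\preceq4mI+E_t,$$
where $E_t\succeq0$ and $\mathbb E\operatorname{tr}E_t\lesssim Dm/M^4$. On that event $\dim V(\theta_t,t)\le\operatorname{tr}E_t/m$. Hence
$$\mathbb P\big[\dim V(\theta_t,t)>D/(4M^2)\big]\lesssim M^{-2}.\tag{4}$$

Put $e_t=h(\Sigma(\theta_t,t))v$ and take $t$ uniform.

*Case $\mathbb E|e_t|^2>1/M$.* With probability at least $1/(4M)$ we have $|V(\theta_t,t)v|^2\ge|e_t|^2\ge1/(2M)$. By (4), the event in (i) has probability $q\ge1/(8M)$ under the law of $(t,\theta_t)$. By Girsanov's theorem, this law has relative entropy at most $\frac12\mathbb E\int|u_t|^2dt\le\ell^2/\tau$ from the law of $(t,g_t)$. Under the latter, the event therefore has probability at least $\exp(-(\ell^2/\tau+1)/q)$. This is (i).

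*Case $\mathbb E|e_t|^2\le1/M$.* Put $e=\tau^{-1}\int_0^\tau e_t\,dt$. Then $s_\tau=\ell(v-e)$, so $\zeta:=v\cdot z-L_\tau/\ell$ has the required form. Markov's inequality gives $\mathbb P[L_\tau>\ell/10]\le e^{-\ell/10}$. Finally, $\mathbb E(v\cdot z)^2\le2m$, and $\mathbb E\min(L_\tau^2,1)\lesssim m$ by (3). This is (ii). ∎

### A.2 The induction

An *instance* consists of:

- a known finitely supported law for $x$;
- a known affine map $z(x)$ with Lipschitz constant $\tilde O(1)$ and $|z|\le d^{O(1)}$;
- an unknown function $\xi=a\cdot z+b$ with $|a|\le1$.

Its *size at level $D$* is
$$\mathfrak m=\mathbb E\big[\min(\xi^2,1)+|z|^2/D\big]+d^{-10}.$$
To *flag* a point is to put it in $F$.

**Claim$(D)$.** *With $\tilde O(M^8)$ observations and cost $\tilde O(M^2/\tau)$, one can flag $x$ with probability $\lesssim M^4\mathfrak m$, in such a way that an unflagged $x$ with $|\xi|>1$ has negligible probability.*

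For $1\le D\le d^{20}$ we derive Claim$(D)$ from polylogarithmically many calls to Claim$(D/M)$. The recursion has constant depth, so all accumulated factors are polylogarithmic.

Successive calls are always applied to the law of $x$ given the past observations and given that $x$ is unflagged. Size is the expectation of a nonnegative quantity, so the bounds of these calls add up after averaging. Guessing an integer from a polynomial range costs $O(\log d)$, and we do this without comment.

**Step 1: removing the truncation.** It suffices to prove the claim with $\xi^2$ in place of $\min(\xi^2,1)$.

Indeed, if $|b|>\max|z|+1$, then $\mathfrak m\ge1$ and we flag everything. Otherwise $|\xi|\le d^{O(1)}$. Apply the weaker claim to $(\xi/t,z/t)$, with $t$ decreasing through powers of two from this bound to $1$. At stage $t$, unflagged points have $|\xi|\le2t$, up to negligible probability. On those points $\xi^2/t^2\le4\min(\xi^2,1)$, which gives the claim.

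From now on $\mathfrak m$ is defined with $\xi^2$.

**Step 2: bounding norms.** If $\mathfrak m>M^{-4}/2$, flag everything. Otherwise center $z$. Then $|b|\le1/2$, $\ \mathbb E(a\cdot z)^2\le\mathfrak m$ and $\mathbb E|z|^2\le D\mathfrak m$.

Flag the points with $|z|^2>D/M^4$. Their mass is at most $M^4\mathfrak m\le1/2$, and we condition on the others. If $D\le M^4/4$, then now $|a\cdot z|\le1/2$ and we are done. This is the base case.

**Step 3: finding a stable time.** Let $\Sigma_j$ be the second moment of $z$ given $j$ observations, for $j\le J=\lceil M^8\rceil$. This is a martingale, so
$$\sum_{j<J}\mathbb E\,D(\Sigma_{j+1}\|\Sigma_j)=\mathbb E\operatorname{tr}\Sigma_J\log\Sigma_J-\operatorname{tr}\Sigma_0\log\Sigma_0\lesssim D\mathfrak m .$$
By (2) and Cauchy–Schwarz, some $j$ has $\mathbb E\|\Sigma_{j+1}-\Sigma_j\|_1\lesssim D\mathfrak m/M^4$.

Guess this $j$, take $j$ observations and condition on them. Guess the following quantity, rounded up to a power of two:
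$$m=\Sigma_j(a)+\frac{\operatorname{tr}\Sigma_j}{D}+\frac{M^4}{D}\,\mathbb E_j\|\Sigma_{j+1}-\Sigma_j\|_1+d^{-10}.$$
Its average is $\lesssim\mathfrak m$, so we may flag conditional mass $\tilde O(M^4m)$. In particular, if $m>M^{-4}$ we flag everything.

Otherwise put
$$\tilde z=(I+\Sigma_j/m)^{-1/2}z,\qquad\tilde a=(I+\Sigma_j/m)^{1/2}a .$$
Then $a\cdot z=\tilde a\cdot\tilde z$, $\ |\tilde a|^2\le2$ and $\mathbb E\tilde z\tilde z^\top\preceq mI$. The map $z\mapsto\tilde z$ is a contraction. By Jensen's inequality, Lemma A.1 applies to $\tilde z$ and to a path of length $\tau/\tilde O(1)$ simulated from observation $j+1$.

**Step 4: collecting a subspace.** Start with $U=0$ and let $v=(I-U)\tilde a$. Repeat the following while $v$ or $-v$ satisfies (i). The procedure samples $V(g_t,t)$ using a fresh simulated point, the advisor conditions on the event in (i), and $U$ is replaced by $U+V$.

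Each round lowers $|v|^2$ by at least $1/(2M)$. So there are at most $4M$ rounds, their total cost is $\tilde O(M^2/\tau)$, and $\dim U\le D/M$.

**Step 5: recursing.** Both $v$ and $-v$ now satisfy (ii). Take observation $j+1$. The advisor privately simulates the path and obtains $e_\pm$ and $\zeta_\pm$. The procedure guesses powers of two $r_\pm$ with $|e_\pm|\le r_\pm\le2|e_\pm|+1/M$. Given the observations, all these objects are independent of $x$.

Apply Claim$(D/M)$ to the three pairs (function, map)
$$(10\,\tilde a\cdot U\tilde z,\ 20U\tilde z),\qquad(10\zeta_+,\ 10r_+\tilde z),\qquad(10\zeta_-,\ 10r_-\tilde z).$$
Each has expected size $\lesssim m$. For the first, this holds because $\mathbb E|U\tilde z|^2\le mD/M$. For the others, it follows from (ii) and
$$\mathbb E[r_\pm^2|\tilde z|^2]\le\mathbb E[r_\pm^2]\operatorname{tr}\Sigma_j+O\big(\mathbb E_j\|\Sigma_{j+1}-\Sigma_j\|_1\big)\lesssim mD/M .$$

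Up to negligible probability, an unflagged point has $|\tilde a\cdot U\tilde z|\le1/10$ and $|v\cdot\tilde z|\le1/5$. Hence $|\xi|\le1$, which proves the claim.

**Conclusion.** The advisor draws $a_1,\dots,a_\ell\sim\mathcal N(0,H)$. Up to negligible probability, all have norm at most $\ell$. Apply Claim$(d^{20})$ to each $\xi=2a_i\cdot x$, with $z=2\ell x$. A point with $|x|_H>1$ has $|2a_i\cdot x|\le1$ for every $i$ with probability at most $2^{-\ell}$. Theorem 1 follows. ∎

## Appendix B. Proof of Theorem 3

### B.1 Two kinds of cut

A *partition* is a random set $S$, drawn jointly with $x\sim\mu$, such that $x$ has law $\mu(\cdot\mid S)$ given $S$. Call it *profitable* if there are $K\ge\log d$ and $p\ge Kk/(dM^{13})$ with two properties:

- $\mu(S)\ge e^{-K}$, except with negligible probability;
- some event $E$, independent of $x$ given $S$, has $\mathbb P[E,\ x\in N]\ge p$ and $\mathbb P[E]\le p/(2\rho)$.

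In that case $\mu(N\mid S)-\mu(N)$ has mean zero, and its integral over $E$ is at least $p/2$. So it is at most $-p/4$ with probability at least $p/4$. A profitable partition therefore gives outcome (a). The procedure Cut guesses one of the following two partitions, together with its parameter, and samples $S$.

**Gaussian partitions.** Let $g$ be an observation of $x$ with precision $\tau'$, a power of two. Let $t=g\cdot x-\chi$, with $\chi$ standard exponential, and put $S=\{x':g\cdot x'\ge t\}$.

Given $x$, the density of $(g,t)$ is $\varphi(g)\,e^{t-\tau'|x|^2/2}\,1_S(x)$, where $\varphi$ is the density of $\mathcal N(0,\tau'I)$. Since $|x|$ is constant, this is a partition.

Take $K=10(\tau'd+\ell)$. The density shows that $\mathbb P[\mu(S)<e^{-K},\ t\le K/2]\le e^{-K/2}$, and $t>K/2$ has negligible probability. So the first property holds with this $K$.

**Tree partitions.** These take a list $\mathcal L$ of subspaces and a power of two $h\in[1,d]$. Start with the whole support. Split the current set $S$ by the test $|Ux|^2\ge h$ whenever some $U\in\mathcal L$ satisfies
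$$\mathbb E\big[|Ux|^2\mid S\big]\le h/4,\qquad q:=\mu\big(|Ux|^2\ge h\mid S\big)\ge d^{-3}.$$
Output the leaf containing $x$.

**Lemma B.1.** *If some $U\in\mathcal L$ has dimension $T\ge k$ and $\mathbb E[1_N|Ux|^2]>T/M^{12}$, then the tree partition is profitable for some $h$.*

*Proof.* Associate with $S$ the trace-one matrix $\mathbb E[xx^\top/|x|^2\mid S]$. Its von Neumann entropy lies in $[0,\log d]$.

Consider a split. Let $Y$ be the matrix of the parent and $X$ that of the child of relative mass $q$. By (2), the expected entropy falls by at least
$$q\,D(X\|Y)\ge q\big(\sqrt{\operatorname{tr}UX}-\sqrt{\operatorname{tr}UY}\big)^2\ge\frac{qh}{4d}.$$
The expected increase of $\log(1/\mu(S))$ is $O(q\log d)$. So from any node, the expected total increase is at most $c=O((d/h)\log^2d)$.

A single split increases $\log(1/\mu(S))$ by at most $3\log d\le c$. Applying Markov's inequality $\ell$ times in succession gives $\mu(S)\ge e^{-K}$, with $K=3c\ell$, except with probability $2^{-\ell}$.

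Points of $N$ with $|Ux|^2<1$ contribute at most $\rho$ to $\mathbb E[1_N|Ux|^2]$. Hence for some $h$,
$$2p:=\mu\big(N\cap\{|Ux|^2\ge h\}\big)\gtrsim\frac{T}{hM^{12}}.$$
Let $E$ be the event that the leaf has $\mathbb E[|Ux|^2\mid S]>h/4$. Then $\mathbb P[E]\le4T/h\le p/(2\rho)$. By the splitting rule, the other leaves contain mass at most $d^{-3}\le p$ of $\{|Ux|^2\ge h\}$. Finally, $p/K\gtrsim k/(dM^{12})$. ∎

### B.2 Halving the dimension

**Lemma B.2.** *Suppose no Gaussian partition is profitable. Let $U$ have dimension $T$, with $\mathbb E[1_N|Ux|^2]\le T/M^{12}$. With expected cost $\tilde O(kM^5)$ and failure probability $\tilde O(M^{-2})$, a polynomial-time procedure finds $U'\subset U$ such that $\dim U'\le T/2$ and*
$$\mathbb E[1_N(v\cdot x)^2]\le|v|^2/M\quad\text{for all }v\in U\cap U'^\perp.$$

*Proof.* Work inside $U$ and write $x$ for $Ux$. Put $Q=\mathbb E[1_Nxx^\top]$. We first describe one procedure that outputs $A\succeq0$ with $\|A\|\le d^{O(1)}$. For each $H\succeq0$ of trace one, it will have an advisor of expected cost $\tilde O(kM^2)$ under which
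$$\operatorname{tr}HQ\le\mathbb E\operatorname{tr}HA+\tilde O(M^{-2}),\qquad\mathbb E\operatorname{tr}A\lesssim T/M^6,\qquad\|A\|\lesssim1,\tag{5}$$
the last up to negligible probability. We sort the points of $N$ by $|x|_H$. Those with $|x|_H\le1$ contribute at most $\rho$ to $\operatorname{tr}HQ$.

*Very large values.* The set $N_*=N\cap\{|x|_H^2>d/k\}$ has mass at most $k/d$. If its mass is below $d^{-3}$, put $A_*=0$.

Otherwise the procedure guesses this mass, rounded up to a power of two, and draws $k\ell$ points. The advisor conditions them on $N_*$, at cost $O(\log d)$ each. Let $A_*$ be their empirical second moment times the guessed mass. Then
$$\mathbb E[1_{N_*}xx^\top]\preceq\mathbb EA_*\preceq2Q,$$
and each summand has norm at most $2/\ell$.

*Intermediate values.* For each power of two $s$ with $1\le s^2\le d/k$, define
$$C_s=\{|x|^2\le Ts^2/M^{10}\},\qquad N_s=N\cap C_s\cap\{s<|x|_H\le2s\}.$$
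By the hypothesis on $U$, $\mu(N\setminus C_s)\le1/(M^2s^2)$. Restricting to $C_s$ thus loses at most $4/M^2$ at this level.

Fix $s$ and let $J=\lceil\log_2d\rceil$. Draw a hidden $x\sim\mu$ and observe it in stages $i=0,\dots,J-1$. Each stage has as many observations as Trim needs, each of precision $1/(ks^2)$.

Put $P_0=I$. Let $\Sigma_i$ be the second moment of $P_ix$ given the observations through stage $i$. Let $P_{i+1}$ be its spectral projection for eigenvalues above $2^{i+1}$, and put $P_i'=P_i-P_{i+1}$. Then $P_J=0$. Since $2^{i+1}P_{i+1}\preceq P_{i+1}\Sigma_iP_{i+1}\preceq\Sigma_i$, induction gives
$$\mathbb E[P_ixx^\top P_i]\preceq I,\qquad\mathbb EP_i\preceq2^{-i}I.\tag{6}$$

Call stage $i$ *active* if $\operatorname{tr}HP_i>1/k$. In an active stage, let $r^2$ be this trace rounded up to a power of two. Run Trim on $2rP_ix/s$, with unknown form $P_iHP_i/r^2$ and precision $1/(4kr^2)$. This costs $\tilde O(M^2k\operatorname{tr}HP_i)$.

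The output $F_i$ covers $\{|P_ix|_H>s/2\}$ up to negligible probability. By (6), $\mathbb P[x\in F_i]\lesssim M^4/s^2$. Define
$$X_i=\mathbb E\big[1_{F_i\cap C_s}\,P_i'xx^\top P_i'\ \big|\ \text{observations through stage }i,\ F_i\big],$$
and put $X_i=0$ in an inactive stage. Then
$$\|X_i\|\le2^{i+1},\qquad\mathbb EX_i\preceq I,\qquad\mathbb E\operatorname{tr}X_i\lesssim T/M^6.$$

Put $s_i=s(1-i/(2J))$. For $x\in N_s$, take the first $i$ with $|P_{i+1}x|_H\le s_{i+1}$. Then $|P_ix|_H>s_i\ge s/2$ and $|P_i'x|_H\ge s/(2J)$. Therefore
$$\mu(N_s)\le\frac{4J^2}{s^2}\sum_i\mathbb E\operatorname{tr}HX_i+p_s+\text{negligible},\tag{7}$$
where $p_s$ is the probability that $x\in N$ and some inactive stage has $|P_ix|_H>s/2$.

*We claim that $p_s\le1/(M^2s^2)$.* Take one more observation, of precision $M/(ks^2)$, and rescale it to an unbiased estimate $\hat x$ of $x$. In an inactive stage, the Gaussian error has $\mathbb E|P_i(\hat x-x)|_H^2\le s^2/M$. So $|P_i(\hat x-x)|_H\le s/8$, up to negligible probability.

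Let $E$ be the event that some inactive stage has $|P_i\hat x|_H>s/4$. By (6), $\mathbb P[E]\lesssim1/s^2$. Also $\mathbb P[E,\ x\in N]\ge p_s-\text{negligible}$. All the observations can be simulated from a single one of precision $\tau'=\tilde O(M^8/(ks^2))$.

If the claim failed, the Gaussian partition with this precision would be profitable, with $p=1/(2M^2s^2)$ and $K\lesssim M^8d/(ks^2)$. This contradicts the hypothesis.

*Assembling $A$.* Let $\bar X_{s,i}$ be the average of $n_i=2^i\ell$ independent copies of $X_i$, and put
$$A=A_*+16J^2\sum_{s,i}\bar X_{s,i}.$$
The projections do not depend on the output of Trim, so a copy of $X_i$ needs Trim only at stage $i$.

In each copy, the procedure guesses "active" with probability $1/(2n_i)$. Correcting this guess costs $O(\log d)$ in an active copy and at most $1/n_i$ in an inactive one. By (6), the expected total cost is $\tilde O(kM^2)$. The first part of (5) follows from (7), the second from the trace bounds above, and the third from matrix Chernoff.

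*Removing the dependence on $H$.* The advisors that satisfy the cost, trace and norm conditions are closed under mixtures. By the minimax theorem, a single such advisor achieves
$$Q\preceq\mathbb EA+\tilde O(M^{-2})\,I.$$
Let $\hat A$ be the average of $\lceil M^3\rceil$ independent runs under this advisor. By matrix Hoeffding and Markov's inequality, with probability $1-\tilde O(M^{-2})$,
$$\|\hat A-\mathbb EA\|\lesssim M^{-3/2},\qquad\operatorname{tr}\hat A\le T/M^4.$$
Take $U'$ to be the span of the eigenvectors of $\hat A$ with eigenvalue above $1/(2M)$. ∎

### B.3 Completing the proof

If some Gaussian partition is profitable, then (a) holds. Assume none is.

The procedure Locate starts from the whole space and applies the procedure of Lemma B.2, at most $\lceil\log_2d\rceil$ times, until the dimension is at most $k$. It returns the orthogonal complement $G$. With advised probability at least $1/2$, the cost is at most $kM^6$ and one of two events occurs.

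1. Every step succeeds. Then $G$ is an orthogonal sum of $O(\log d)$ subspaces, on each of which $N$ has second moment at most $1/M$. By Cauchy–Schwarz, $G$ is as in (b).
2. Some intermediate subspace, of dimension $T>k$, has $\mathbb E[1_N|Ux|^2]>T/M^{12}$.

By (1), one of these events has real probability at least $e^{-kM^6}/4$. If it is the first, then (b) holds.

Suppose it is the second. The procedure Cut forms $\mathcal L$ from all subspaces met in $\lceil e^{2kM^6}\rceil$ independent runs of Locate. With probability at least $1/2$, this list satisfies the hypothesis of Lemma B.1, so (a) holds. No advice is spent on choosing a member of the list. ∎

## Appendix C. Proof of Theorem 4

Call the points outside $O$ *inliers*, and put $\Sigma_{\rm in}=\mathbb E[1_{O^c}xx^\top]$. Let $B=\lceil M^{1/8}\rceil$.

The procedure keeps weights $\omega_i\in[0,1]$, which start at $1$ and only decrease. It also keeps a growing set of *trusted* inliers named by the advisor. Define
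$$A=\mathbb E[\omega\,xx^\top]+\mathbb E[1_{\rm trusted}\,xx^\top],\qquad Q=\mathbb E[\omega1_O\,xx^\top].$$
The procedure knows $A$ but not $Q$. Our goal is $Q\preceq A/4$, which implies $A\preceq3\Sigma_{\rm in}$.

### C.1 A filter that preserves $G$

A filter step is given a number $m\ge1$ and a subspace $\Pi$, of dimension at most $2m$, on which $A$ is positive definite. Define the leverage
$$\lambda_i=\max_{v\in\Pi\setminus0}\frac{(v\cdot x_i)^2}{A(v)},$$
so that $\mathbb E[\omega\lambda]\le2m$. The step is used only when
$$\mathbb E[\omega\lambda1_O]>m/B^2.\tag{8}$$

Let $\bar x_i=(Gx_i,1)$. Let $R$ be $10^4\log d$ times the second moment of $\bar x$ under the weight removed by the steps so far. The *price* of point $i$ is $\pi_i=\bar x_i^\top e^R\bar x_i\ge1$.

Group the points with $\omega_i>0$ and $\lambda_i\ge m/(2B^2)$ into classes, according to the dyadic values of $\lambda_i$ and $\pi_i$. In each nonempty class $C$, multiply all weights by
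$$1-d^{-14}\big/\,\mathbb E[\omega\pi1_C].$$
Then round weights below $d^{-3}$ down to zero. This rounding is not recorded in $R$.

**Lemma C.1.** *There are at most $d^{O(1)}$ filter steps, and at all times $\mathbb E[(1-\omega)(v\cdot x)^2]\le10^{-3}|v|^2$ on $G$.*

*Proof.* We show that $\phi=\operatorname{tr}e^R$ never exceeds $2(d+1)$. This bounds $\|R\|$ by $\log(2d+2)$, which gives the second statement.

While the bound on $\phi$ holds, prices and leverages are polynomially bounded. So there are $\tilde O(1)$ classes and $d^{O(1)}$ steps. Each class loses the same total price.

By (8), $O$ carries a $1/(4B^2)$ fraction of the leverage of some class, and hence a $1/(16B^2)$ fraction of its price. Let $O_t$ be the second moment of $\bar x$ under the weight removed from $O$ in step $t$. The Golden–Thompson inequality gives
$$\phi_{t+1}-\phi_t\le2\operatorname{tr}\big(e^{R_t}(R_{t+1}-R_t)\big)\lesssim B^2\operatorname{tr}(e^{R_t}O_t).\tag{9}$$
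Moreover $\sum_tO_t\preceq2M^{-1/2}I$.

Suppose the bound on $\phi$ first fails at time $T$. Then $\phi_T=O(d)$. We construct one matrix $P$ with $P\succeq e^{R_t}$ for all $t\le T$ and $\operatorname{tr}P\lesssim d$.

For $s<t$ put $\Delta=R_t-R_s\succeq0$. Along the segment $X=R_s+\alpha\Delta$, the divided-difference formula for the derivative gives
$$\big\|\partial_\alpha e^{X/2}\big\|_F^2\le\tfrac14\operatorname{tr}(e^X\Delta^2)\le\tfrac14\|\Delta\|\,\partial_\alpha\operatorname{tr}e^X.$$
Hence $\|e^{R_t/2}-e^{R_s/2}\|_F^2\lesssim\phi_t-\phi_s$.

Now use the Rademacher–Menshov argument. Each $e^{R_t/2}$ is $I$ plus $O(\log d)$ increments over dyadic time intervals. So we may take $P$ to be $O(\log d)$ times the sum of $I$ and the squares of all dyadic increments. Its trace is $\lesssim d$.

Summing (9) gives $\phi_T-\phi_0\lesssim B^2M^{-1/2}d=o(d)$. This contradicts $\phi_0\le d+1$. ∎

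In particular, $A(v)\ge\mathbb E[\omega1_{O^c}(v\cdot x)^2]\ge|v|^2/8$ on $G$ at all times.

### C.2 Trusted points

After each filter step, the advisor restores the condition
$$\max_{i\notin O}(v\cdot x_i)^2\le d^{20}A(v)\quad\text{for all }v.\tag{10}$$
While some $v$ violates it, the advisor declares a maximizing inlier trusted.

**Lemma C.2.** *At most $2k$ points become trusted.*

*Proof.* Suppose $r=2k+1$ points $z_1,\dots,z_r$ are added, because of vectors $v_1,\dots,v_r$. Scale so that $v_a\cdot z_a=1$. Then $|v_a\cdot z_b|\le1$ for all $b$, and $|v_a\cdot z_b|\le d^{-5}$ for $b<a$.

For the final weights, the form $A_0=\mathbb E[\omega xx^\top]$ has $A_0(v_a)\le d^{-20}$. Write $v_a=g_a+u_a$, with $g_a\in G$ and $u_a$ orthogonal to $G$ in this form. Then $|g_a|^2\le8d^{-20}$, and the $u_a$ span at most $k$ dimensions.

So there is a unit triangular matrix, with entries in $[-1,1]$, that lies entrywise within $2d^{-5}$ of a matrix of rank at most $k$. All its singular values are at most $r$, and $k+1$ of them are at most $2rd^{-5}$. Their product is less than $1$, whereas the determinant is $1$. This is a contradiction. ∎

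### C.3 A potential

Put
$$Y=\mathbb E[\omega1_{O^c}xx^\top]+d^{-20}\Sigma_{\rm in}.$$
Working modulo $\ker\Sigma_{\rm in}$, let $\Psi$ be the log-determinant, in a fixed basis, of the quotient form $v\mapsto\min_{g\in G}Y(v+g)$. The quotient has dimension at most $k$. So $\Psi$ never increases, and it falls by $O(k\log d)$ in total.

**Lemma C.3.** *Suppose that at some time (10) holds and $Q\le A/4$ on a subspace $F$. Suppose the weight removed afterwards has second moment $\Delta$, with $\Delta(v)>A(v)/2$ on $F\setminus0$. Then $\Psi$ has fallen by at least $\dim(F)/16$.*

*Proof.* By (10), the initial $Y$ satisfies $Y\preceq2A$. On $F$, the inliers contribute more than $A/4\ge Y/8$ to $\Delta$.

Choose coordinates in which the initial $Y$ is $I$ and the later one is $I-E$. Then $E$ has at least $\dim F$ eigenvalues of size at least $1/8$. Let $E_0$ and $E_1$ be its diagonal blocks on $G$ and $G^\perp$. By Lemma C.1, $\|E_0\|\le1/100$.

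Since $E\preceq2(E_0\oplus E_1)$, the block $E_1$ has at least $\dim F$ eigenvalues of size at least $1/16$. The later quotient form is at most $I-E_1$, which proves the lemma. ∎

### C.4 The recursion

We define a routine $\mathrm{Clean}(V,m,\theta)$. It is called with a known subspace $V$ of codimension at most $m$ on which $Q\le\theta A$, where $\theta\le1/4$. It either ends the whole procedure with $Q\preceq A/4$, or returns after $\Psi$ has fallen by at least $m/16$.

If $m<1$, then $V$ is the whole space and the procedure ends. Otherwise let $A^\circ$ be the value of $A$ at the call, and repeat the following steps.

1. Let $\Delta$ be the second moment removed since the call. Diagonalize $\Delta$ relative to $A^\circ$ on $V$. If at least $m$ eigenvalues exceed $1/2$, return. Lemma C.3 gives the required fall in $\Psi$.

2. Otherwise we have a subspace $V'\subset V$, of total codimension at most $2m$, on which $\Delta\le A^\circ/2$. On it $Q\le2\theta A$. Add $\ker A$ to $V'$, and let $\Pi$ be an $A$-orthogonal complement of $V'$.

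3. If (8) holds, make a filter step, restore (10) and go back to step 1.

4. Otherwise $Q$ has trace $t\le m/B^2$ on $\Pi$, relative to $A$. The advisor names at most $m/B$ points such that $Q\le\theta A$ on the subspace $\Pi'\subset\Pi$ that annihilates them. Then $Q\le4\theta A$ on $V'+\Pi'$. Call $\mathrm{Clean}(V'+\Pi',\,m/B,\,4\theta)$. After $B$ such calls have returned, return. Together they have lowered $\Psi$ by at least $m/16$.

The points in step 4 exist. If $t\le\theta$, none are needed. Otherwise sample $O((t/\theta)\log d)$ points of $O$ with probability proportional to $\omega_i\lambda_i$, and form the unbiased estimate $\hat Q$ of $Q$ on $\Pi$. By matrix Chernoff, $Q\le2\hat Q+\theta A$ on $\Pi$ with positive probability, and $\hat Q$ vanishes on $\Pi'$.

The recursion has constant depth. So we can choose a constant $\theta_0>0$ that keeps $\theta\le1/4$ throughout. By Lemma C.1, $Q\le\theta_0A$ on $G$ at all times. We call $\mathrm{Clean}(G,k,\theta_0)$ repeatedly. Since $\Psi$ can fall by only $O(k\log d)$, the procedure ends within $O(\log d)$ such calls.

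The advisor specifies the times at which step 4 is taken or a point becomes trusted, and the indices of the named points. Everything else is deterministic. At depth $j$ there are $O(B^j\log d)$ calls, each with $m=k/B^j$. So the advice consists of $\tilde O(kB)$ integers from a polynomial range. ∎

## Appendix D. Proofs of Theorems 5 and 2

### D.1 From a subspace to a weak hypothesis

**Lemma D.1.** *Let $\mu$ be a normalized labeled distribution on which $w\cdot x\ne0$. Suppose the set $N$ of points misclassified by $w$ has mass at most $\rho$, and let $G$ be as in Theorem 3(b). In time $\mathrm{poly}(|\operatorname{supp}\mu|)\,e^{\tilde O(k)}$, with probability $e^{-\tilde O(kM)}$, one finds a set $S$ with $|\mathbb E[y1_S]|\ge e^{-\tilde O(k)}$. It is the intersection of a slab (possibly one-sided) and a monomial inequality.*

*Proof.* **Choosing the scale.** Let $\psi=\min((w\cdot x)^2,1)$. Rescale $w$ to be as long as possible subject to
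$$\mathbb E\psi\le10\rho,\qquad\mathbb E[\psi\,(v\cdot x)^2]\le\tfrac12M^{-1/2}|v|^2\ \text{ on }G.$$
By continuity, one of these constraints is tight. If it is the first, put $q=1$. Otherwise put $q=(v\cdot x)^2$ for a unit vector $v\in G$ attaining equality. Since $|\tanh t|\ge\frac34\min(t^2,1)$, in both cases
$$\mathbb E[y\,q\tanh(w\cdot x)]\ge\tfrac34\mathbb E[q\psi]-2\,\mathbb E[q1_N]\ge1/d.\tag{11}$$

**Filtering.** Draw $d^{10}$ points from $\mu$ and let $O=\{|w\cdot x|>1\}$. With high probability the sample satisfies the hypotheses of Theorem 4, and its average of $1_{O^c}(w\cdot x)^2$ is at most $20\rho$.

Let $A$ be the output of Theorem 4. Let $U$ be the $A$-orthogonal complement of $G$, which has dimension at most $k$. Write $w=u+g$, with $u\in U$ and $g\in G$. Then
$$|g|^2\le8A(g)\le8A(w)\le480\rho.$$
So $|g\cdot x|\le22k$ on the support of $\mu$.

**Guessing $u$.** Let $[t]$ denote $t$ clipped to $[-30d,30d]$ and rounded to a multiple of $d^{-4}$. On a fresh sample of $d^{10}$ points, the functions $[u'\cdot x]$ with $u'\in U$ have $d^{O(k)}$ patterns. These can be listed from a hyperplane arrangement in dimension at most $k$.

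Guess a $u'$ with the same pattern as $u$. By the VC bound, with high probability $[u'\cdot x]=[u\cdot x]$ outside a set of mass $d^{-4}$. Since $0\le q\le d$, inequality (11) gives
$$\mathbb E\big[y\,q\tanh([u'\cdot x]+g\cdot x)\big]\ge\frac1{2d}.$$

**Expanding in $g$.** For each real $c$, the function $t\mapsto\tanh(c+t)$ is analytic and bounded by $2$ on $|\operatorname{Im}t|\le1$. By Bernstein's theorem, on $[-22k,22k]$ it is within $d^{-4}$ of a polynomial of degree $O(k\log d)$.

Substitute $t=g\cdot x$, multiply by $q$ and expand in monomials of $x$. The absolute values of the coefficients sum to $e^{\tilde O(k)}$. So some value $c$ and some monomial $p$ of degree $\tilde O(k)$ satisfy
$$\big|\mathbb E\big[y\,p(x)\,1\{[u'\cdot x]=c\}\big]\big|\ge e^{-\tilde O(k)}.$$
Now $|p|\le e^{\tilde O(k)}$ and $p=\int_0^\infty(1\{p\ge t\}-1\{-p\ge t\})\,dt$. Hence $p$ can be replaced by the indicator of one set $\{\pm p\ge t\}$. Exhaustive search finds such a set. ∎

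### D.2 Proof of Theorem 5

Let $N$ be the set of misclassified points. We keep a current subset of the data and proceed in rounds.

At the start of a round, apply the Forster transform repeatedly, removing the points in each returned subspace, until less than a $d^{-3}$ fraction is left. This gives $O(d\log d)$ pieces, each of relative mass at least $d^{-4}$. In one of them the density of $N$ exceeds the current density by at most $d^{-3}$. Guess that piece and normalize it. In the new coordinates, the points outside $N$ are still labeled by a halfspace.

Next guess which case of Theorem 3 holds. In case (a), restrict to the set returned by Cut and start a new round. In case (b), run Locate, apply Lemma D.1 and stop.

A successful round of type (a) lowers the density of $N$ by at least $Kk/(8dM^{13})$ overall. So the density never exceeds $\rho$, and
$$\sum K\le8\rho dM^{13}/k\le8kM^{13}.$$
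Since $K\ge\log d$, such a round succeeds with probability $e^{-O(K)}$ and keeps an $e^{-O(K)}$ fraction of the mass.

Therefore, with probability $e^{-O(kM^{13})}$, we reach case (b) and obtain a set $S$ with
$$|\mathbb E_\mu[y1_S]|\ge e^{-O(kM^{13})}\ge e^{-kM^{14}}.$$
We can check this inequality on the data. So we repeat the process $e^{O(kM^{13})}$ times, aborting any run that exceeds the stated bounds.

The set $S$ is an intersection of $\mathrm{poly}(d)$ conditions. Each is a subspace test, or a quadratic or monomial inequality in a vector of the form $Ax/|Ax|$. These sets form a semialgebraic family with $\mathrm{poly}(d)$ parameters and degree, so their VC dimension is $\mathrm{poly}(d)$ [13]. ∎

### D.3 Proof of Theorem 2

Append a constant coordinate to the inputs, so that halfspaces become homogeneous. This changes the dimension by one and does not affect the bounds. Put
$$\rho=8\eta/\varepsilon+8/d,\qquad\beta=\tfrac12e^{-kM^{14}}.$$
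For large $d$ we have $\rho\le M^{-14}$. Also $kM^{14}=O\big(d^\gamma(1+\sqrt{\eta d/\varepsilon})\big)$.

Draw $n=\mathrm{poly}(d,1/\varepsilon,1/\beta,\log(1/\alpha))$ examples. With probability at least $1-\alpha/3$, the reference halfspace misclassifies at most an $\eta+\varepsilon/d$ fraction of the poisoned sample. After a small shift of its threshold, no sample point lies on its boundary.

Run smooth boosting with $\kappa=\varepsilon/4$. Round each boosting distribution to a multiset, changing it by at most $\beta/2$ in total variation. The misclassified points then have mass at most $4\eta/\varepsilon+5/d\le3\rho/4$. So Theorem 5 supplies correlation $\beta$ in every round. Repetition makes its total failure probability at most $\alpha/3$.

The final vote has error at most $\varepsilon/4$ on the poisoned sample, and hence at most $\varepsilon/4+\eta$ on the clean sample. It belongs to a fixed class of VC dimension $\mathrm{poly}(d,1/\varepsilon,1/\beta)$, which does not depend on $n$.

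By uniform convergence on the clean sample, with probability at least $1-\alpha/3$ its error on $\mathcal D$ is at most $\varepsilon/2+\eta\le\varepsilon$. The running time is $\mathrm{poly}(n,1/\beta)$, as claimed. ∎
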